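# Confinement of Localized Activity in Neural Networks with Broad or Strong Lateral Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior of localized solutions of a neural field equation. The gain function is nondecreasing and vanishes below a threshold, but it may jump and need not saturate. Suppose the connection function is a radially decreasing excitatory profile with an exponential tail, minus an inhibitory profile whose logarithm varies slowly enough. We prove that, in any dimension, the active region is then covered at all times by a fixed number of moving balls of fixed radius. The required breadth of inhibition does not depend on the gain, the threshold or the stimulus. For gains that are linear up to a bounded error, we identify the critical slope below which all solutions are bounded and above which some grow exponentially. For the one-dimensional wizard hat with peak inhibition at least as large as peak excitation, and a piecewise-linear gain of subcritical slope, every localized solution converges to a finite sum of single-pulses that move apart. This condition on the wizard hat is sharp.

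## 1. Introduction

Standing pulses of neural field equations are a standard model of working memory. Linear stability shows that a stored pulse withstands small disturbances, but a stimulus is not a small disturbance. A memory network must also keep the response to an arbitrary localized stimulus from spreading or multiplying. If its neurons do not saturate, it must keep their firing rates bounded as well. Here we give conditions under which lateral inhibition does both.

We consider the equation

$$u_t(x,t)+u(x,t)=\int_{\mathbb R^d}w(x-y)f[u(y,t)]\,dy. \tag{1.1}$$

The main example is the one-dimensional model of Guo and Chow [8, 9], with the nonsaturating gain

$$f[u]=[\alpha(u-u_T)+1]\,\Theta(u-u_T),\qquad \alpha\ge0,\ u_T>0, \tag{1.2}$$

where $\Theta$ is the Heaviside function, and the wizard hat connection function

$$w(x)=Ae^{-a|x|}-e^{-|x|},\qquad A,a>1. \tag{1.3}$$

Amari [1] analyzed the motion of a single active interval for $\alpha=0$. Stable and unstable pulses for continuous saturating gains were constructed in [13, 14], and double-pulses were studied in [15]. Guo and Chow constructed single, dimple and double pulses for (1.2)–(1.3) and computed their linear stability in examples.

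Less is known about general solutions. Thresholds between extinction and propagation have been found for excitatory connections [6], and Lyapunov functionals are available on unbounded domains [5]. In the plane, lateral inhibition can fail to confine activity, since pulses may split or grow into labyrinths [4, 16]. To our knowledge, no class of lateral inhibition connections has been shown to confine every localized stimulus for every gain. The usual tools do not decide this question. There is no comparison principle, because $w$ changes sign. The energy is unbounded below as soon as one pulse has negative energy, so it does not limit the number of pulses.

Our main result is that sufficiently broad inhibition confines every localized solution, for every threshold gain and in every dimension. For (1.3) this holds whenever $a\ge a_0(A)$. We then find the critical slope for runaway excitation. Finally, under an explicit and sharp condition on $A$ and $a$, and for subcritical slope, we show that every localized solution of (1.1)–(1.3) resolves into single-pulses.

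The proof of confinement uses reflection in hyperplanes. This method goes back to Alexandrov and Serrin; see [7], see [2] for integral equations, and see Jones [12] for its use in controlling spreading solutions. Lateral inhibition destroys the exact reflection inequality. Our observation is that a group of active neurons that has begun to stretch supplies enough asymmetry to restore it. The critical slope is the continuum counterpart of the copositivity criterion of Hahnloser, Seung and Slotine for finite networks [10]. The relaxation argument uses a form of the Cohen–Grossberg–Hopfield energy [3, 11]. Comparable decompositions are known for parabolic gradient systems [18].

## 2. Solutions and main results

Throughout, $w$ is even and Lipschitz, and $w$ and $\nabla w$ decay exponentially. A *gain function* is a nondecreasing function $f$ of at most linear growth that vanishes on $(-\infty,u_T)$ for some $u_T>0$.

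We fill in the jumps of $f$ in the manner of Filippov. A *localized solution* is a function

$$u=e^{-t}u_0+w*r,\qquad r(x,t)=\int_0^te^{s-t}g(x,s)\,ds,\qquad f(u-)\le g\le f(u+)\ \text{ a.e.} \tag{2.1}$$

Here $u_0$ is Lipschitz and tends to zero at infinity, and the firing rate $g$ is measurable and bounded on bounded time intervals. Solutions exist for all $t\ge0$: approximate $f$ by Lipschitz gains, apply Gronwall's inequality, and pass to the limit weak-$*$ in $g$ and locally uniformly in $u$. We do not need uniqueness, since our statements concern every solution.

The *active set* is $S(t)=\{x:u(x,t)\ge u_T\}$. We use two elementary properties.

1. The set $S(t)$ is compact, and $S(t')$ lies in any given neighborhood of $S(t)$ when $t'$ is near $t$. Indeed, $u_t$ is bounded on bounded time intervals, so points with $u<u_T/2$ stay inactive for a fixed time. Stepping forward shows that $g$ has bounded support on such intervals and that $t\mapsto u(\cdot,t)$ is continuous in $C_0(\mathbb R^d)$.

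2. Let $O$ be compact and disjoint from $S(t_1)$. Suppose $w(x-y)\le0$ for $x\in O$, $y\in S(t)\setminus O$ and $t_1\le t\le t_2$. Then $O$ is disjoint from $S(t_2)$, because $u_t\le-u$ on $O$ until $O$ first becomes active.

Fix $t_0\ge0$ such that

$$e^{t_0}u_T\ge2\max(\|u_0\|_\infty,\operatorname{Lip}u_0).$$

A solution is *confined* if $S(t)$ is covered, for all $t\ge t_0$, by a fixed number of balls of fixed radius. The balls are allowed to move, because distant pulses repel each other.

An *excitatory profile* is a function $E(x)=\phi(|x|)$ with $\phi\in C^1[0,\infty)$, $\phi(\infty)=0$ and

$$c_0\,s\,e^{-C_0s}\le-\phi'(s)\le C_0e^{-c_0s} \tag{2.2}$$

for some $c_0,C_0>0$. Examples are $Ae^{-|x|}$ and $A\operatorname{sech}|x|$.

**Theorem 2.1.** *For each excitatory profile $E$ on $\mathbb R^d$ there are $\epsilon_0>0$ and $\bar R>0$ with the following property. Let*

$$w=E-J,\qquad J>0,\qquad J(0)=1,\qquad |\nabla\log J|\le\epsilon\le\epsilon_0 .$$

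*Then for every gain function, every localized solution and every $t\ge t_0$, the set $S(t)$ is covered by $N$ balls of radius $\bar R$. Here $N$ is the number of unit balls needed to cover $S(t_0)$.*

The normalization $J(0)=1$ is harmless, since a positive factor can be moved from $w$ to $f$. In the variable $ax$, the wizard hat has $E=Ae^{-|x|}$ and $\epsilon=1/a$. Thus the theorem applies to (1.3) for each $A$ once $a\ge a_0(A)$.

Confinement says nothing about the firing rates. To control them, suppose that

$$|f(u)-\alpha u_+|\le\beta\quad\text{for all }u, \tag{2.3}$$

where $u_\pm=\max(\pm u,0)$. This covers (1.2), and it covers every saturating gain with $\alpha=0$. Define

$$\Lambda=\sup\{\langle w*r,r\rangle:\ r\ge0,\ \|r\|_2=1\}.$$

**Theorem 2.2.** *Assume (2.3).*

*(a) If $\alpha\Lambda<1$, there is a constant $M$ such that every localized solution satisfies $\limsup_{t\to\infty}\|u(\cdot,t)\|_\infty\le M$.*

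*(b) If $\alpha\Lambda>1$, there are localized solutions for which $\max_xu(x,t)$ grows exponentially.*

A *stationary state* is a function $U=w*m$ with $m\in L^1\cap L^\infty$ and $f(U-)\le m\le f(U+)$ a.e. The next result is proved in the Appendix. It applies to every localized solution when the hypotheses of Theorems 2.1 and 2.2(a) both hold.

**Theorem 2.3.** *Let $u$ be a bounded, confined, localized solution. Every sequence $t_n\to\infty$ has a subsequence along which*

$$\Big\|u(\cdot,t_n)-\sum_{i=1}^kU_i(\cdot-y^i_n)\Big\|_\infty\to0 .$$

*Here $k\ge0$, the $U_i$ are nonzero stationary states, and $|y_n^i-y_n^j|\to\infty$ for $i\ne j$.*

For the wizard hat on the line we can say more. It decreases on $[0,x_m]$ and increases to zero afterwards, where $x_m=\ln(aA)/(a-1)$. We call the inhibition *strong* if $w(0)+w(x_m)\le0$, that is,

$$A-1\le(1-1/a)\,(aA)^{-1/(a-1)}. \tag{2.4}$$

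For $a=2$ this reads $A\le(1+\sqrt2)/2$. For each $A<2$ it holds when $a$ is large. A *single-pulse* is an even stationary state with $\{U\ge u_T\}=[-x_T,x_T]$ for some $x_T>0$, and with $U'<0$ on $(0,x_T]$.

**Theorem 2.4.** *Let $d=1$, let $w$ be (1.3), and assume (2.4). Let $u$ be a localized solution for any gain function.*

*(a) For $t\ge t_0$, the set $S(t)$ consists of $N(t)$ clusters of diameter less than $x_m$ that lie more than $x_m$ apart. The number $N(t)$ is nonincreasing.*

*(b) If (2.3) holds with $\alpha\Lambda<1$, then Theorem 2.3 applies with $k=N:=\lim N(t)$, and each $U_i$ is a translate of a single-pulse.*

*(c) If $f$ is (1.2) with $\alpha\Lambda<1$, there are single-pulses $U_1,\dots,U_N$ and continuous positions $x_i(t)$ such that, as $t\to\infty$,*

$$\Big\|u(\cdot,t)-\sum_{i=1}^NU_i(\cdot-x_i(t))\Big\|_\infty\to0,\qquad x_{i+1}(t)-x_i(t)\to\infty .$$

The case $N=0$ is extinction. Section 6 shows that (2.4) cannot be weakened.

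## 3. Confinement by broad inhibition

We first show that the active set is sparse and moves by bounded steps. We then show that an isolated group of active points cannot stretch, and finally we account for encounters between groups.

In this section $c$ and $C$ denote positive constants that depend only on $E$ and $d$. We write $B(x,R)$ for a closed ball and identify densities with measures.

### 3.1. Structure of the active set

We have $J(x)\ge e^{-\epsilon|x|}$. For $\epsilon\le c_0/2$, condition (2.2) therefore gives

$$E+|\nabla E|\le Ce^{-c_0|x|/2}J. \tag{3.1}$$

Fix $R_*\ge1$, independent of $J$, such that $E\le J/2$ for $|x|\ge R_*$. In particular $w<0$ there.

Put $\rho_t=e^tr(\cdot,t)$ and $I(\cdot,t)=J*\rho_t$. Both are nondecreasing in $t$, and

$$e^tu=u_0+E*\rho_t-I,\qquad |\nabla I|\le\epsilon I. \tag{3.2}$$

If $x\in S(t)$ and $t\ge t_0$, then $(E*\rho_t)(x)\ge I(x,t)+e^tu_T/2$. The left side is at most $CI(x,t)$, and the mass outside $B(x,R_*)$ contributes at most $I(x,t)/2$ to it. Hence $I(x,t)>0$ and

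$$\rho_t(B(x,R_*))\ge\frac{I(x,t)}{2\phi(0)},\qquad \operatorname{Lip}u_0\le CI(x,t). \tag{3.3}$$

All estimates below are made relative to $I$. This is why they do not depend on the gain.

**Lemma 3.1.** *There are an integer $K$ and a radius $R_1$, depending only on $E$ and $d$, such that the following hold for small $\epsilon$ and $t\ge t_0$.*

*(i) The part of $S(t)$ in any ball of radius $1/\epsilon$ is covered by $K$ balls of radius $2R_*$.*

*(ii) $S(t)$ contains no segment of length $R_1$.*

*(iii) For each $T$ there is $\delta>0$ such that every point of $S(t')$ is within $R_1$ of $S(t)$ whenever $t_0\le t\le t'\le\min(t+\delta,T)$.*

*Proof.* Let $x_1,\dots,x_n\in S(t)\cap B(z,1/\epsilon)$ be more than $2R_*$ apart. The balls $B(x_i,R_*)$ are disjoint and lie in $B(z,2/\epsilon)$. By (3.2) and (3.3),

$$I(z,t)\ge e^{-2}\sum_i\rho_t(B(x_i,R_*))\ge\frac{n\,I(z,t)}{2e^3\phi(0)}.$$

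Thus $n\le K:=\lceil2e^3\phi(0)\rceil$. A maximal family of such points gives (i).

Call two points of $S(t)$ *linked* if a chain in $S(t)$ with steps at most $R_*+2$ joins them. Let $R_0=K(5R_*+2)$ and assume $1/\epsilon\ge2R_0$. By (i), a chain cannot get farther than $R_0$ from its starting point. Each class of linked points therefore has diameter at most $R_0$. This gives (ii) with $R_1=R_0+2$.

Now fix a time $\bar t$. The closed unit neighborhoods of the classes of $S(\bar t)$ have diameter at most $R_1$ and lie at least $R_*$ apart. By property 1 they cover $S(t)$ on a time interval around $\bar t$. By property 2, a neighborhood that is inactive at some time in this interval stays inactive for the rest of it. This proves (iii) for $t,t'$ in that interval. Compactness of $[t_0,T]$ gives a uniform $\delta$. ∎

### 3.2. Isolated groups

An *$L$-isolated group* on $[t_1,t_2]\subset[t_0,\infty)$ is a family of nonempty sets $G(t)\subset S(t)$ with two properties:

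- $G(t)$ is at distance at least $L$ from $S(t)\setminus G(t)$.
- For some $\delta>0$, every point of $G(t')$ is within $R_1$ of $G(t)$ when $0\le t'-t\le\delta$.

Such a family has the following *crossing property*. Let $\psi$ be 1-Lipschitz, with $\psi<b$ on $G(t_1)$ and $\psi\ge b$ somewhere on $G(t)$. Then there are $s\le t$ and $x\in G(s)$ such that

$$\psi(x)\ge b,\qquad \psi\le b+R_1\ \text{ on }G(s')\text{ for all }s'\le s.$$

To see this, take $s$ within $\delta/2$ of the infimum of the times at which $\psi$ reaches $b$ on $G$.

**Lemma 3.2.** *For every sufficiently large $R$ there are $L(R)>R$ and $\epsilon(R)>0$, depending only on $R$, $E$ and $d$, with the following property. If $\epsilon\le\epsilon(R)$ and $G$ is an $L(R)$-isolated group on $[t_1,t_2]$ with $\operatorname{diam}G(t_1)\le R$, then $\operatorname{diam}G(t_2)\le8R$.*

*Proof.* Suppose $\operatorname{diam}G(t_2)>8R$. The diameter increases by at most $2R_1$ in time $\delta$. We may therefore move $t_1$ to just after the supremum of the times at which the diameter is at most $R$. After a translation in space, we then have

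$$G(t_1)\subset B(0,2R),\qquad \operatorname{diam}G(t)>R\quad\text{on }[t_1,t_2]. \tag{3.4}$$

The set $G(t_2)$ is not contained in $B(0,4R)$. Put $\ell=2R_1+1$. The crossing property gives a time $t^*$ and a point $x^*\in G(t^*)$ with $|x^*|\ge3R+\ell$ such that

$$G(t)\subset\mathcal B:=B(0,3R+\ell+R_1)\subset B(0,4R)\quad\text{for }t\le t^*.$$

Let $\omega=x^*/|x^*|$. The same property gives $t'\le t^*$ and $x'\in G(t')$ with $x'\cdot\omega\ge3R$ such that

$$G(t)\subset\{y:\ y\cdot\omega\le3R+R_1\}\quad\text{for }t\le t'. \tag{3.5}$$

We take $\epsilon\le1/(10R)$ and $L\ge10R$, and write $I(t)=I(0,t)$. On $B(0,5R)$, the function $I(\cdot,t)$ is comparable to $I(t)$.

*Step 1: the mass deposited before $t_1$ becomes negligible.* Consider the levels

$$b_k=2R+k(R_1+2R_*+1)\le3R,\qquad k=1,\dots,n,$$

where $n\ge cR$. Apply the crossing property to $|x|$, starting from the last level. We obtain times $s_1\le\dots\le s_n\le t'$ and points $z_k\in G(s_k)$ with $b_k\le|z_k|\le b_k+R_1$. The balls $B(z_k,R_*)$ are disjoint. Since $\rho_t$ is nondecreasing, (3.3) gives

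$$I(s_k)\ge c\sum_{i\le k}\rho_{s_i}(B(z_i,R_*))\ge c\sum_{i\le k}I(s_i).$$

The partial sums thus grow geometrically, and

$$I(t')\ge ce^{cR}I(t_1). \tag{3.6}$$

Let $\nu_t=(\rho_t-\rho_{t_1})1_{\mathcal B}$. During $[t_1,t^*]$, all activity outside $\mathcal B$ lies at distance at least $L-8R$ from $\mathcal B$. Also $\rho_{t_1}(B(0,5R))\le CI(t_1)$. For large $R$, (3.3) and (3.6) therefore imply

$$\nu_t(B(z,R_*))\ge cI(t)\qquad\text{for }z\in G(t),\ t'\le t\le t^*. \tag{3.7}$$

Write $e^tu=E*\nu_t+q_t$. By (3.2), the remainder $q_t$ consists of $u_0$, $E*\rho_{t_1}$, the excitation produced outside $\mathcal B$ since $t_1$, and $-I$. By (3.1)–(3.3), its Lipschitz constant on $\mathcal B$ is at most

$$CI(t_1)+\eta I(t),\qquad \eta=C\big(e^{-c_0(L-8R)/2}+\epsilon\big). \tag{3.8}$$

*Step 2: a reflection inequality.* Fix $\mu$ with $3R+R_1+1\le\mu<|x^*|$. Let $H=\{y:y\cdot\omega>\mu\}$, let $\sigma$ be the reflection in $\partial H$, and put $h(y)=y\cdot\omega-\mu$. Note that $\sigma$ maps $H\cap\mathcal B$ into $\mathcal B$. Consider the statement

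$$(g1_{\mathcal B})(\sigma y,s)\ge(g1_{\mathcal B})(y,s)\quad\text{for a.e. }(y,s)\in H\times[t_1,t]. \tag{3.9}$$

It holds for $t=t'$, since by (3.5) the right side vanishes.

Suppose it holds for some $t\in[t',t^*]$. Then $\Delta_s=\nu_s\circ\sigma-\nu_s$ is nonnegative on $H$ and nondecreasing for $s\le t$. For $x\in H\cap\mathcal B$,

$$(E*\nu_t)(\sigma x)-(E*\nu_t)(x)=\int_H\big[\phi(|x-y|)-\phi(|x-\sigma y|)\big]\Delta_t(y)\,dy. \tag{3.10}$$

Since $|x-\sigma y|^2-|x-y|^2=4h(x)h(y)$, condition (2.2) bounds the bracket below by

$$2c_0\,h(x)h(y)\,e^{-C_0|x-\sigma y|}.$$

We estimate (3.10) in two ways. Both use the cap

$$\Gamma=\mathcal B\cap\{y:\ y\cdot\omega\ge3R-\ell-R_1-R_*\}.$$

Its height does not depend on $R$, so its diameter is at most $C\sqrt R<R$.

First, $\Delta_t\ge\Delta_{t'}=\nu_{t'}\circ\sigma$ on $H$. By (3.5), the mass of $\nu_{t'}$ is at distance at least 1 from $\partial H$. Both $x$ and $x'$ lie in $\Gamma$. Applying (3.7) at $(x',t')$ shows that (3.10) is at least

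$$c\,h(x)\,e^{-C\sqrt R}I(t').$$

Second, by (3.4) there is a point $z\in G(t)\setminus\Gamma$. The reflection of $B(z,R_*)$ lies in $H\setminus\mathcal B$, at distance at least 1 from $\partial H$. There $\Delta_t=\nu_t\circ\sigma$. Applying (3.7) at $(z,t)$ shows that (3.10) is at least

$$c\,h(x)\,e^{-CR}I(t).$$

Averaging the two bounds and using (3.8), we find

$$e^t\,\frac{u(\sigma x,t)-u(x,t)}{h(x)}\ \ge\ \big[ce^{-C\sqrt R}I(t')-CI(t_1)\big]+\big[ce^{-CR}-2\eta\big]I(t). \tag{3.11}$$

The first bracket is positive for large $R$, by (3.6). Given $R$, we choose $L(R)$ and $\epsilon(R)$ so that the second is positive. The quotient on the left then has a positive lower bound on $H\cap\mathcal B$.

*Step 3: continuation.* Since $\nabla w\in L^1$, the solution is continuous in time in the Lipschitz norm. Hence $u(\sigma x)>u(x)$ on $H\cap\mathcal B$ for a short time after $t$. The gain is nondecreasing, so (3.9) extends over that time.

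The set of $t$ for which (3.9) holds is also closed. It therefore contains $t^*$, and (3.11) gives

$$u(\sigma x^*,t^*)>u(x^*,t^*)\ge u_T.$$

As $\mu$ varies, $\sigma x^*$ sweeps out a segment of length at least $2R_1$ in $S(t^*)$. This contradicts Lemma 3.1(ii). ∎

### 3.3. Counting the groups

*Proof of Theorem 2.1.* Choose $D_1\ge4R_1$ large enough for Lemma 3.2, and define

$$L_n=L(D_n),\qquad D_{n+1}=16D_n+L_n+2R_1\qquad(1\le n\le K).$$

Both sequences increase. Choose $\epsilon_0\le1/D_{K+1}$ so small that Lemma 3.1 holds and Lemma 3.2 holds for $R=D_1,\dots,D_K$.

Fix $T>t_0$. Divide $[t_0,T]$ into equal steps shorter than the $\delta$ of Lemma 3.1(iii). We maintain a partition of $S(t)$ into groups, each with a *rank* in $\{1,\dots,K\}$. A group of rank $n$ will have diameter at most $D_n$ when it is formed, and at most $8D_n$ afterwards. At $t_0$ we start with at most $N$ groups of rank 1.

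At each grid time we repeat the following operation for as long as possible. Take two groups of ranks $n\ge m$ at distance at most $L_n+2R_1$. Their union has diameter at most $D_{n+1}$.

- If $n+m\le K$, replace them by their union, as a new group of rank $n+m$.
- If $n+m>K$, use Lemma 3.1(i) to divide the union into at most $K$ new groups of rank 1.

The first operation preserves the total rank and lowers the number of groups. The second lowers the total rank. The process therefore stops, and then each group of rank $n$ is more than $L_n+2R_1$ from all the others.

During the next time step, continue each group as the set of active points within $R_1$ of it, and discard it if it becomes empty. By Lemma 3.1(iii), these sets partition $S(t)$. By their separation, the earlier point supplied by that lemma belongs to the same group as the later one. Thus a group of rank $n$ is $L_n$-isolated for as long as it exists. Lemma 3.2 keeps its diameter at most $8D_n$, so the construction continues to time $T$.

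The total rank never exceeds $N$. Hence $S(T)$ is covered by $N$ balls of radius $\bar R=8D_K$. ∎

## 4. The critical slope of the gain function

In this section $\|\cdot\|$ is the $L^2$ norm, and constants may depend on $w$ and $f$.

*Proof of Theorem 2.2(a).* By (2.1) and (2.3), for large $t$ we have

$$r_t=-r+\alpha(w*r)_++b,\qquad |b|\le\beta+1.$$

Fix $z\in\mathbb R^d$ and a small $\delta>0$. Put $\chi=e^{-\delta|x-z|}$, $v=\chi r$ and $p=\alpha\,w*v$. The operator $v\mapsto\chi\,(w*(v/\chi))-w*v$ has a kernel bounded by $|w(x-y)|(e^{\delta|x-y|}-1)$. Its norm on $L^2$ is therefore at most $C\delta$. It follows that

$$v_t=-v+p_++\tilde b,\qquad \|\tilde b\|\le C\delta\|v\|+C\delta^{-d/2}.$$

Define

$$Q=\langle v,v-p\rangle,\qquad D=\|v-p_+\|^2+\langle v,p_-\rangle.$$

Since $v\ge0$, we have $Q\ge(1-\alpha\Lambda)\|v\|^2$. On the other hand,

$$Q=\langle v,v-p_+\rangle+\langle v,p_-\rangle\le\|v\|\sqrt D+D.$$

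Together these give $Q\le CD$. Since $w$ is even,

$$Q'=2\langle v-p,v_t\rangle=-2D+2\langle v-p,\tilde b\rangle\le-cQ+C\delta Q+C\delta^{-d/2}\sqrt Q .$$

For a fixed small $\delta$, we obtain $Q'\le-cQ+C$. At any fixed time, $Q$ is bounded uniformly in $z$. So $Q$ eventually falls below a constant that is independent of the solution, uniformly in $z$. Finally, $|(w*r)(z)|\le C\|v\|$ by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.2(b).* Choose a continuous, compactly supported $r_0\ge0$ with $\|r_0\|=1$ and

$$\alpha\langle w*r_0,r_0\rangle=1+3\gamma,\qquad\gamma>0.$$

Take $u_0=\lambda\,w*r_0$ with $\lambda$ large. Add $\lambda e^{-t}r_0$ to $r$, so that $u=w*r$ and

$$r_t=-r+\alpha u_++b,\qquad b=g-\alpha u_+ .$$

We have $g\le Cu_+$. Gronwall's inequality in an exponentially weighted maximum norm gives

$$|u(x,t)|\le C\lambda e^{Ct-c|x|}. \tag{4.1}$$

Since $|b|\le\min(\beta,C|u|)$, it follows that $\|b\|\le C(1+t+\ln\lambda)^{d/2}$.

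Let $q=\langle u,r\rangle/\|r\|^2$. Then $q\|r\|\le\|u_+\|$, so $\langle u-qr,u_+\rangle\ge0$ while $q\ge0$. Hence

$$q'=\frac{2\langle u-qr,\alpha u_++b\rangle}{\|r\|^2}\ge-C\frac{\|b\|}{\|r\|},\qquad \frac{d}{dt}\ln\|r\|\ge\alpha q-1-\frac{\|b\|}{\|r\|}.$$

Suppose $\|r\|\ge\frac12\lambda e^{\gamma t}$ on $[0,T]$. Then the supremum and the integral of $\|b\|/\|r\|$ over $[0,T]$ tend to zero as $\lambda\to\infty$, uniformly in $T$. For large $\lambda$ we get $\alpha q\ge1+2\gamma$ and $\|r\|\ge\lambda e^{\gamma t}$ on $[0,T]$. By continuity, these bounds hold for all time.

Thus $\|u_+\|\ge q\|r\|$ grows exponentially. By (4.1),

$$\|u_+\|\le C(1+\max u)(1+t+\ln\lambda)^{d/2},$$

so $\max u$ grows exponentially as well. ∎

## 5. The wizard hat with strong inhibition

Now $d=1$ and $w$ is (1.3). We use the following maximum principle. If $\nu\ge0$ is a nonzero finite measure and $V=w*\nu$, then off the support of $\nu$,

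$$V''-V=(a^2-1)Ae^{-a|\cdot|}*\nu>0. \tag{5.1}$$

So $V$ has no nonnegative local maximum there. For the rest of this section we assume (2.4).

### 5.1. Clusters

**Lemma 5.1.** *Let $U=w*r$ with $r\ge0$ bounded. There are no points $x_1\le x_2\le x_3$ in $\{U>0\}$ with*

$$x_2-x_1\le x_m,\qquad x_3-x_2\le x_m,\qquad x_3-x_1\ge x_m.$$

*Proof.* Suppose there are, and let $\eta=x_3-x_1-x_m$. Define $\vartheta(s)=\arccos(1-2s/x_m)$ on $[0,x_m]$, and set

$$\vartheta_{12}=\vartheta(x_2-x_1),\qquad \vartheta_{23}=\vartheta(x_3-x_2),\qquad \vartheta_{13}=2\pi-\vartheta_{12}-\vartheta_{23}.$$

We have $\vartheta(s)+\vartheta(x_m-s)=\pi$ and $\vartheta'\ge2/x_m$. Hence $0\le\vartheta_{13}\le\pi-2\eta/x_m$. We claim that

$$w(x_i-x_j)\le w(0)\cos\vartheta_{ij}\qquad(i<j). \tag{5.2}$$

For adjacent points this follows from the convexity of $w$ on $[0,x_m]$ and from $w(x_m)\le-w(0)$.

For the outer pair, let $y(s)=w(x_m+s)/w(x_m)>0$. It solves

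$$y''+(a+1)y'+ay=0,\qquad y(0)=1,\quad y'(0)=0.$$

The quantity $y'^2+ay^2$ is nonincreasing, so $|y'|\le\sqrt{a(1-y^2)}$ and $\arccos y(\eta)\le\sqrt a\,\eta$. Condition (2.4) implies $A<a$, and therefore

$$x_m\le\frac{2\ln a}{a-1}\le\frac2{\sqrt a}.$$

Thus $\arccos y(\eta)\le2\eta/x_m\le\pi-\vartheta_{13}$. It follows that

$$w(x_m+\eta)\le-w(0)\,y(\eta)\le w(0)\cos\vartheta_{13},$$

which proves (5.2).

The three angles lie in $[0,\pi]$ and sum to $2\pi$. They are the angles between three unit vectors $\xi_i$ in the plane that lie in no open half-plane. So $\sum\nu_i\xi_i=0$ for some $\nu_i\ge0$, not all zero. Let $\nu=\sum\nu_i\delta_{x_i}$. By (5.2),

$$(w*\nu)(x_i)\le w(0)\,\xi_i\cdot\sum_j\nu_j\xi_j=0.$$

By (5.1) and decay at infinity, $w*\nu\le0$ everywhere. Then $\sum\nu_iU(x_i)=\int(w*\nu)\,r\le0$, a contradiction. ∎

*Proof of Theorem 2.4(a).* For $t\ge t_0$ we have $S(t)\subset\{w*r>0\}$. By Lemma 5.1, the relation $|x-y|\le x_m$ is an equivalence relation on $S(t)$, and it implies $|x-y|<x_m$. Its classes are the clusters. They are compact and finite in number.

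Fix $\bar t$. Choose compact neighborhoods of the clusters of $S(\bar t)$ that still have diameter less than $x_m$ and lie more than $x_m$ apart. For $t$ near $\bar t$, $N(t)$ is the number of these neighborhoods that meet $S(t)$. Since $w<0$ beyond $x_m$, property 2 shows that an inactive one stays inactive. So $N(t)$ is locally nonincreasing, and hence nonincreasing. ∎

### 5.2. Stationary states

**Lemma 5.2.** *For every gain function, each nonzero stationary state is a translate of a single-pulse.*

*Proof.* Let $U=w*m$ and $F(u)=\int_0^uf$. Then $U\in C^1\cap C_0$. We have $(F\circ U)'=mU'$ a.e., because $U'=0$ a.e. on the set where $U$ takes one of the countably many values at which $f$ jumps. If $U(s)<u_T$, the oddness of $w'$ gives

$$0=\int_s^\infty mU'=\iint_{x<s<y}w'(y-x)\,m(x)m(y)\,dx\,dy. \tag{5.3}$$

By Lemma 5.1, $\{U\ge u_T\}$ consists of clusters. If $s$ lies between two of them, then $w'(y-x)>0$ on the support of the integrand in (5.3). So $m$ vanishes on one side of $s$. Thus one cluster carries all of $m$. There is no other cluster, since $U<0$ at distance more than $x_m$ from this one.

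Translate so that the convex hull of the cluster is $[-x_T,x_T]$, where $0<2x_T<x_m$. For $0<\mu\le x_T$, consider the statement

$$\Delta_\mu(y):=m(2\mu-y)-m(y)\ge0\quad\text{for a.e. }y>\mu. \tag{5.4}$$

It holds at $\mu=x_T$, and the set of $\mu$ where it holds is closed. The function $\Delta_\mu$ is not zero, since the cluster is not symmetric about $\mu$. For $\mu<x\le x_T$,

$$U(2\mu-x)-U(x)=\int_\mu^{2\mu+x_T}[w(x-y)-w(x+y-2\mu)]\,\Delta_\mu(y)\,dy,$$

$$U'(\mu)=\int_\mu^{2\mu+x_T}w'(y-\mu)\,\Delta_\mu(y)\,dy .$$

All arguments of $w$ here have modulus less than $x_m$. If (5.4) holds, the first integral is therefore positive and the second is negative.

The quotient $[U(2\mu-x)-U(x)]/(x-\mu)$ is then positive on $[\mu,x_T]$, and it remains so for nearby $\mu$. Since $f$ is nondecreasing, (5.4) holds for those $\mu$ too. Hence (5.4) holds on $(0,x_T]$, and in the limit at $\mu=0$. In particular $U'<0$ on $(0,x_T]$. The same argument from the left shows that $m$ is even. ∎

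**Lemma 5.3.** *For the gain (1.2) there are at most countably many single-pulses.*

*Proof.* On its active interval, the firing rate of a single-pulse solves

$$m=1-\alpha u_T+\alpha\,w*m,\qquad (w*m)(x_T)=u_T .$$

Rescale the interval to $[-1,1]$. The convolution becomes a compact operator $T(x_T)$ on $L^2(-1,1)$ that is entire in $x_T$, with $T(0)=0$. By the analytic Fredholm theorem [17, Theorem VI.14], $(1-\alpha T)^{-1}$ exists off a discrete set and is meromorphic. Off that set, the condition on the width is

$$(1-\alpha u_T)\,\big[T(1-\alpha T)^{-1}1\big](1)=u_T .$$

The left side is meromorphic and vanishes at $x_T=0$. So only countably many widths occur.

It remains to show that the width determines the pulse. Let $\zeta$ be the difference of the rates of two pulses of the same width. It is even, vanishes at $\pm x_T$, and solves $\zeta=\alpha\,w*\zeta$ on the interval. On $(0,x_T)$, let $P$ be the integral operator with the positive symmetric kernel

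$$k(x,y)=w(x-y)-w(x+y).$$

Let $p=-U'>0$ for one of the two pulses. Differentiation gives

$$\zeta'=\alpha P\zeta',\qquad p=\alpha Pp+k(\cdot,x_T).$$

Pairing $|\zeta'|\le\alpha P|\zeta'|$ with $p$ yields $\langle|\zeta'|,k(\cdot,x_T)\rangle\le0$. Hence $\zeta=0$. ∎

### 5.3. Convergence

*Proof of Theorem 2.4(b) and (c).* The solution is confined by part (a) and bounded by Theorem 2.2. So Theorem 2.3 applies, and by Lemma 5.2 its states are translates of single-pulses. Each single-pulse rises strictly above threshold and has an active interval shorter than $x_m$. The pulses therefore correspond one-to-one to the clusters of $S(t_n)$ for large $n$. This proves (b), and it shows that the distances between clusters tend to infinity.

For large $t$, let $x_i(t)$ be the center of mass of $(u-u_T)_+$ on the $i$th cluster. By (b) it is well defined and continuous. The curve $t\mapsto u(\cdot+x_i(t),t)$ is continuous and precompact in the topology of locally uniform convergence. Its limit set is thus connected, and by (b) it consists of single-pulses.

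For the gain (1.2), this set is countable by Lemma 5.3, so it is a single point $U_i$. The uniform convergence in Theorem 2.3 now gives (c). ∎

## 6. Double-pulses and sharpness

A *double-pulse* is a stationary state whose active set consists of two disjoint intervals. By Lemma 5.2 there are none when (2.4) holds.

**Theorem 6.1.** *Suppose (2.4) fails. For every $\alpha\ge0$ there are arbitrarily small thresholds $u_T$ at which (1.1)–(1.3) has a double-pulse. For this solution the conclusion of Theorem 2.4(c) is false.*

*Proof.* For small $b>0$ and $x_m/2-b\le s\le x_m/2$, let

$$\Omega=[-s-b,-s]\cup[s,s+b].$$

The equation $m=1+\alpha\,w*m$ on $\Omega$, with $m=0$ elsewhere, has a unique solution, given by a Neumann series. It is even, depends continuously on $s$, and equals $1+O(b)$ on $\Omega$. Let $V=w*m=O(b)$. As in (5.3),

$$\Big[V+\tfrac\alpha2V^2\Big]_s^{s+b}=\int_s^{s+b}mV'=\iint_{x<0<y}w'(y-x)\,m(x)m(y)\,dx\,dy .$$

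The right side is negative at $s=x_m/2-b$ and positive at $s=x_m/2$. So for some $s$,

$$V(s)=V(s+b)=V_0=b\,[w(0)+w(x_m)]+O(b^2)>0 .$$

Inside $\Omega$ we have $V''=-2(aA-1)+O(b)<0$, so $V>V_0$ there. Outside $\Omega$, (5.1) gives $V<V_0$. Set

$$U=\frac{V}{1+\alpha V_0},\qquad u_T=\frac{V_0}{1+\alpha V_0}.$$

Then $f[U]=m/(1+\alpha V_0)$ a.e., so $U$ is a double-pulse. ∎

## 7. Discussion

Confinement can be guaranteed by the connections alone. With broad enough inhibition, a stimulus never activates more than a fixed number of patches, even if the firing rates run away. Boundedness of the rates is a separate matter, decided by $\alpha\Lambda$ except in the critical case $\alpha\Lambda=1$, which we have not treated. For the Guo–Chow model with strong inhibition and subcritical slope, single-pulses describe the fate of every localized stimulus, and no new cluster appears after time $t_0$.

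There are several limitations. The value of $\epsilon_0$ given by our proof is very small. Some restriction is needed: for $A>a$, a Heaviside gain and a low threshold, wide excitations spread without bound [1]. We do not know how large $a_0(A)$ must be. In particular, Theorem 2.2 covers the values $A=2.8$, $a=2.4$ used in [9], but our confinement results do not. Condition (2.2) excludes Gaussian excitation. Theorem 6.1 shows that (2.4) is sharp for resolution into single-pulses, whereas confinement holds more widely by Theorem 2.1. We also do not determine which single-pulses a given stimulus selects.

The proof of Theorem 2.1 uses only two properties of the firing rate: it vanishes below threshold, and at each instant it is ordered in the same way as the input. Confinement therefore persists if the gain function is modulated in time, provided the modulation is uniform in space and the threshold stays above a positive constant.

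## 8. Appendix: Relaxation of bounded, confined solutions

*Proof of Theorem 2.3.* The functions $g$ and $r$ are bounded in $L^1\cap L^\infty$, uniformly in time. Let $F(u)=\int_0^uf$. The inclusion in (2.1) says that $g$ is a subgradient of the convex function $F$ at $u$. Define

$$H(x,t)=\int_0^te^{s-t}\,[gu-F(u)](x,s)\,ds .$$

For every real $z$ we have $gu-F(u)\ge gz-F(z)$ and $F(z)\ge0$. Hence

$$H\ge rz-F(z). \tag{8.1}$$

Set

$$\mathcal E(t)=\int H\,dx-\tfrac12\langle w*r,r\rangle,\qquad \mathcal D(t)=\int[F(u)+H-ur]\,dx .$$

The integrand of $\mathcal D$ is nonnegative, by (8.1) with $z=u$. Since $w$ is even,

$$\mathcal E'=-\mathcal D+e^{-t}\int u_0\,(g-r)\,dx .$$

The energy $\mathcal E$ is bounded, so $\mathcal D$ is integrable. It is also Lipschitz, because $u_t$ is bounded, $r_t$ and $H_t$ are bounded in $L^1$, and $S(t)$ has bounded measure. Thus $\mathcal D(t)\to0$. By (8.1), for every $z$,

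$$\int\big[F(u)+r(z-u)-F(z)\big]_+dx\to0 . \tag{8.2}$$

Take any sequence of points $y_n$. Along a subsequence, $r(\cdot+y_n,t_n)$ converges weak-$*$ to some $m\in L^1\cap L^\infty$, and $u(\cdot+y_n,t_n)$ converges locally uniformly to $U=w*m$. By (8.2),

$$F(z)\ge F(U)+m(z-U)\quad\text{a.e., for all rational }z.$$

So $f(U-)\le m\le f(U+)$, and $U$ is a stationary state. If $U\ne0$, then $\max U\ge u_T$, and therefore $\int m\ge u_T/\|w\|_\infty$.

We now select nonzero limits one at a time. Suppose $U_1,\dots,U_k$ have been found along mutually diverging sequences $y_n^i$, and that

$$u(\cdot,t_n)-\sum_{i=1}^kU_i(\cdot-y_n^i)$$

does not tend to zero uniformly. Along a subsequence, choose points $y_n^{k+1}$ at which its modulus stays bounded away from zero. By the local convergence, these points diverge from every $y_n^i$. They therefore yield a further nonzero limit.

Each limit takes mass at least $u_T/\|w\|_\infty$ from $r(\cdot,t_n)$, whose total mass is bounded. So the selection stops after finitely many steps. ∎
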